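# The Power of Marginal Consistency: A Classification of Semiring Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract**—Marginal consistency assigns to every semiring a hierarchy of relaxations of the constraint satisfaction problem. Familiar semirings give local consistency, linear programming (LP) relaxations, and affine relaxations. We determine what can be obtained from all the others. For every semiring, finite or infinite, commutative or not, either the lowest level is already exact, or no level is stronger than the same level of the combined LP and affine integer relaxation (BLP+AIP). For canonically ordered semirings we give a complete list. The relaxation is exact, or it is local consistency, or it is the LP relaxation followed by congruences whose moduli are given by a single Steinitz number. We also determine exactly when one of these hierarchies simulates another. For the remaining semirings we give a normal form, valid up to doubling the level. Finally, we show that on crisp networks the marginal consistency algorithm cannot beat linear programming in any commutative semiring in which it can be executed. The key tool is a Bézout identity that holds in every semiring whose relaxation is not exact.

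**Index Terms**—Marginal consistency, semiring, constraint satisfaction, local consistency, linear programming relaxation, affine relaxation, hierarchy of relaxations

## 1 Introduction

A *network* over a semiring $S$ is a collection of $S$-valued functions $f_A(x_A)$, one for each edge $A$ of a hypergraph $E\subseteq 2^V$. Two of these functions are *marginal consistent* if

$$\sum_{x_{A\setminus B}} f_A(x_A)=\sum_{x_{B\setminus A}} f_B(x_B)\qquad\text{for all } x_{A\cap B}. \tag{1}$$

Werner [15] built a hierarchy of consistencies on (1) and proposed an algorithm that enforces them while decreasing an upper bound on the semiring partition function.

Each semiring thereby gives a test for the *constraint satisfaction problem* (CSP): is there a marginal consistent network of total mass 1 that vanishes on the forbidden tuples? The or-and semiring gives arc consistency and, at higher levels, $k$-consistency. The non-negative reals give the basic LP relaxation and the Sherali–Adams hierarchy. The integers give the affine relaxation, and the natural numbers give the CSP itself. Werner observed [15, Section 5.4.4] that his algorithm refutes strictly more CSPs in the sum-product semiring than in the or-and semiring. This raises the question of how much can be gained by changing the semiring.

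Much is known about individual tests. Brakensiek and Guruswami [7] used linear programming over rings such as $\mathbb Z[\sqrt2]$. With Wrochna and Živný [8], they introduced BLP+AIP, which solves the affine relaxation on the support of the LP relaxation. Higher levels of these tests are described algebraically in [3], [9], and their limits are shown in [6], [13]. Consistency over general semirings and monoids is studied in [1], [2], where the question is when local consistency implies global consistency. The closest classifications known to us concern promise equations over finite and finitely generated monoids [11], [12]. They do not reach $(\mathbb R_+,+)$, which is not finitely generated. We know of no earlier result that bounds the power of all semirings at once.

### 1.1 Contribution

Our first result (Theorem 2) is a gap:

> *The test given by a semiring is either exact already at the lowest level, or at every level it accepts every CSP that BLP+AIP accepts.*

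Thus there is a strongest inexact semiring relaxation, and each fixed level of it runs in polynomial time. Every lower bound against it holds against all inexact semirings, even if the semiring is chosen after seeing the instance.

The upper bound of [15] is meaningful when the canonical preorder of the semiring is an order. For these semirings we find all the tests (Theorems 3 and 4):

> *An ordered semiring gives the exact test, local consistency, or the LP relaxation followed by linear congruences. The moduli are the prime powers dividing a Steinitz number $\nu(S)$. Every Steinitz number occurs, and distinct numbers give distinct tests.*

Both statements hold instance by instance, with no change of level. Without an order, an inexact test still reduces to constraint propagation, linear programming, and linear equations over abelian groups, up to a factor of two in the level (Theorem 5). Theorem 6 says exactly when higher levels can make up for a weaker Steinitz number. Section 7 draws consequences for the algorithm of [15] and for the max-sum problem.

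## 2 Preliminaries

We write $\mathbb N=\{0,1,\dots\}$, $\mathbb R_+=[0,\infty)$ and $\mathbb Z_s=\mathbb Z/s\mathbb Z$. The or-and semiring is $\mathbb B$.

### 2.1 Semirings

A **semiring** $S$ has an associative and commutative addition with neutral element $0$, and an associative multiplication with identity $1\neq0$. Multiplication distributes over addition on both sides, and $0a=a0=0$. Commutativity of multiplication is assumed only where stated. A number $n\in\mathbb N$ also denotes the element $1+\dots+1$, which commutes with every element.

The **canonical preorder** is defined by $a\le b$ if $a+c=b$ for some $c\in S$. Both operations are monotone in each argument. We call $S$ **ordered** if $\le$ is antisymmetric. In that case, $a+b=0$ implies $a=b=0$.

### 2.2 Witnesses and Tests

A CSP has a finite set $V$ of variables, finite non-empty domains $X_i$, and constraints, each of which is a relation on a non-empty scope in $V$. A **tuple** $t=(A,x_A)$ assigns labels to the variables of a set $A\subseteq V$, and its size is $|A|$. It is **allowed** if it satisfies every constraint whose scope lies in $A$, and **forbidden** otherwise. We write $f(t)=f_A(x_A)$, and $f_A|_B$ for the marginal of $f_A$ onto $B\subseteq A$.

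A **level** is a pair $(E,J)$. The hypergraph $E$ contains $\emptyset$, the singletons, and the constraint scopes. The set $J\subseteq\binom E2$ contains all pairs $\{A,B\}$ with $B\subset A$ and $|B|\le1$. The smallest choice is the **basic level**. For $k$ at least the arity of the constraints, **level $k$** consists of all sets of size at most $k$ and all pairs of them. At level $k$, it suffices to impose (1) for $B=A\setminus\{i\}$.

**Definition 1.** *An **$S$-witness** at level $(E,J)$ is a network $f_A$, $A\in E$, over $S$ that vanishes on forbidden tuples and satisfies (1) for all $\{A,B\}\in J$. Its **mass** is $f(\emptyset)$. The semiring $S$ **accepts** the CSP at this level if there is an $S$-witness of mass $1$.*

Every $f_A$ sums to the mass, so $f(t)\le f(\emptyset)$ for all $t$. Sums and left multiples of witnesses are witnesses, and so are their images under homomorphisms of additive monoids. In particular, an $\mathbb N$-witness is a witness over every semiring. A solution of the CSP gives an $\mathbb N$-witness of mass 1, so satisfiable CSPs are always accepted.

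### 2.3 The LP Support

The **LP support** $P$ is the set of tuples on which some $\mathbb R_+$-witness is non-zero. These witnesses form a rational polyhedral cone. Hence there is an $\mathbb N$-witness $q$ whose support is exactly $P$. We denote its mass by $D$. The LP relaxation is feasible, i.e., $\mathbb R_+$ accepts, if and only if $P\ne\emptyset$, or equivalently $D\ge1$.

The test **BLP+AIP** accepts at a given level if there is a $\mathbb Z$-witness of mass 1 supported in $P$.

**Lemma 1.** *Let $f$ be an $S$-witness of any mass and let $t\notin P$. Then $f(t)+e\le e$ for some $e$ that is a finite sum of values of $f$, with repetitions allowed.*

*Proof.* If $t$ is forbidden, take $e=0$. Otherwise write (1) as $Lf=L'f$, where $L,L'$ are 0-1 matrices whose columns are indexed by the allowed tuples. Every non-negative real solution vanishes at $t$. By Farkas' lemma, some integer row vector $y$ satisfies $y(L-L')\ge\mathbf 1_t$, where $\mathbf 1_t$ is the unit vector. Split $y=y^+-y^-$ into non-negative parts, and put $\alpha=y^+L+y^-L'$ and $\beta=y^+L'+y^-L$. Then $\alpha\ge\beta+\mathbf 1_t$, while $\alpha f=\beta f$ in $S$. Take $e=\beta f$. □

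## 3 The Gap

### 3.1 Bézout's Identity in a Semiring

**Definition 2.** *A semiring is **fractional** if $1=w_1+\dots+w_N$ for some elements satisfying $2w_j\le1$. Otherwise it is **rigid**.*

**Example 1.** Rings and semirings with $1+1=1$ are fractional, with $w_1=1$. So is $\mathbb R_+$. The semiring $\mathbb Z[\sqrt2]\cap\mathbb R_+$ is fractional because $1=2(\sqrt2-1)+(3-2\sqrt2)$. The semirings $\mathbb N$ and $\mathbb N[x]$ are rigid.

A fractional semiring need not allow subtraction, cancellation, or division by any integer greater than 1. Nevertheless, coprime integers behave in it as they do in a ring.

**Theorem 1.** *A semiring $S$ is fractional if and only if for all coprime positive integers $m,n$ there are $a,b\in S$ with $ma+nb=1$.*

*Proof.* If $1=2a+3b$, then $1=a+a+b+b+b$ shows that $S$ is fractional. Conversely, let $1=w_1+\dots+w_N$, where $2w_j+r_j=1$.

We first merge these decompositions. Put $\pi_j=r_1\cdots r_j$ and $y_j=\sum_{i\le j}\pi_{i-1}w_i$, with $\pi_0=1$ and $y_0=0$. Since $\pi_{j-1}=2\pi_{j-1}w_j+\pi_j$, induction gives $1=2y_j+\pi_j$. As $w_j\le1$,

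$$w_j=(2y_{j-1}+\pi_{j-1})w_j\le 2y_{j-1}+\pi_{j-1}w_j\le 2y_N .$$

So for $y=y_N$, $r=\pi_N$ and $M=2N$ we have

$$1=2y+r,\qquad 1\le My. \tag{2}$$

Next we show that a power of $r$ lies below $y$. For every integer $K\ge M$, (2) gives

$$K=2Ky+Kr\ge1+Kr\ge(K+1)r .$$

Hence $(M+h)r^h\le(M+h-1)r^{h-1}$ for $h\ge1$. By induction, $hr^h\le(M+h)r^h\le M$. Now take $h=M^{M+1}$. By (2), $1\le hy^{M+1}$ and $2y\le1$. Therefore

$$r^h\le hr^hy^{M+1}\le My^{M+1}\le(2y)^My\le y .$$

Iterating the equality in (2) gives $1=2(1+r+\dots+r^{h-1})y+r^h$. The element $(1+r+\dots+r^{h-1})y$ is at least $y$, so it equals $r^h+c$ for some $c$. Thus

$$1=2c+3r^h. \tag{3}$$

Finally, raise (3) to a power $\ell$ with $2^\ell\ge mn$. Expanding gives $1=\sum_i n_is_i$ with $s_i\in S$ and integers $n_i\ge mn$. Each $n_i$ lies in $m\mathbb N+n\mathbb N$. Collecting terms gives $1=ma+nb$. □

We will use the theorem in the following form. *If $S$ is fractional and has two witnesses $f,g$ whose masses are coprime positive integers, then $S$ accepts.* Indeed, $af+bg$ has mass 1 for suitable $a,b$.

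### 3.2 The Gap Theorem

**Theorem 2.** *Let $S$ be a semiring. Fix a CSP and a level.*

1) *If $S$ is rigid, it accepts if and only if the CSP is satisfiable.*
2) *If $S$ is fractional, it accepts whenever BLP+AIP accepts.*

*Proof.* 1) Suppose that $f$ is a witness of mass 1 for an unsatisfiable CSP. Order $E$ arbitrarily and expand

$$1=\prod_{A\in E}\sum_{x_A}f_A(x_A).$$

Each term $w$ selects one tuple for every $A\in E$. If $w\neq0$, these tuples are all allowed. They cannot all agree, since they would then define a solution. So two of them, $t$ and $t'$, give different labels $\alpha,\beta$ to some variable $i$. All values of $f$ are at most 1, hence $w\le f(t)\le f_{\{i\}}(\alpha)$ and $w\le f(t')\le f_{\{i\}}(\beta)$. It follows that $2w\le1$. This holds also when $w=0$, so $S$ is fractional.

2) Let $z$ be a $\mathbb Z$-witness of mass 1 supported in $P$. For large $K$, the network $z+Kq$ is an $\mathbb N$-witness, a device used for rounding in [8]. Its mass $1+KD$ is coprime to the mass $D$ of $q$. Apply Theorem 1. □

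The test of a rigid semiring is therefore NP-complete at the basic level. Corollary 1 below shows that the test of a fractional semiring stays inexact up to a level linear in $|V|$.

## 4 Ordered Semirings

### 4.1 The Invariant

A **Steinitz number** is a formal product $\nu=\prod_p p^{\nu_p}$ over the primes, with $\nu_p\in\mathbb N\cup\{\infty\}$. Divisibility is defined by comparing exponents. We write $\nu=\infty$ if all exponents are infinite.

**Definition 3.** *The test $T_\nu$ accepts if $P\neq\emptyset$ and, for every prime power $p^a$ dividing $\nu$, there is a $\mathbb Z_{p^a}$-witness of mass 1 supported in $P$.*

For a ring $R$, possibly the zero ring, define $\nu(R)$ by

$$p^a\mid\nu(R)\iff p^{a-1}\notin p^aR\qquad(a\ge1).$$

This is well defined because $p^{a-1}\in p^aR$ implies $p^a\in p^{a+1}R$.

**Lemma 2.** *Suppose a finite system of linear equations with integer coefficients and right-hand sides is solvable over $\mathbb Q$. Then it is solvable over $R$ if and only if it is solvable modulo every prime power dividing $\nu=\nu(R)$.*

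*Proof.* By the Smith normal form and solvability over $\mathbb Q$, it suffices to treat one equation $dz=c$ with $d\ge1$. It is solvable over $R$ if and only if the characteristic of $R/dR$ divides $c$.

Let $a=\nu_p$. If $1\le j\le a$, then $R/p^jR$ has characteristic $p^j$ by definition. If $j>a$, iterating $p^a\in p^{a+1}R$ gives $p^a\in p^jR$, while $p^{a-1}\notin p^jR$ if $a\geq1$. So the characteristic is then $p^a$. By the Chinese remainder theorem, $R/dR$ has characteristic $\gcd(d,\nu)$. This divides $c$ exactly when $\gcd(d,p^j)\mid c$ for all $p^j\mid\nu$, which is the stated condition. □

Thus $T_1$ is the LP relaxation and, since $\nu(\mathbb Z)=\infty$, the test $T_\infty$ is BLP+AIP.

The **bounded part** of $S$ is the subsemiring $S_{\rm b}=\{a\mid a\le n\text{ for some }n\in\mathbb N\}$. Let $R(S)$ be its ring of formal differences, and let $[a]$ denote the class of $a\in S_{\rm b}$. By construction, $[a]=[b]$ means that $a+c=b+c$ for some $c\in S_{\rm b}$. Every element of $S_{\rm b}$ is a summand of an integer, which gives two facts:

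- (R1) If $[a]=[b]$, then $a+n=b+n$ for all large $n\in\mathbb N$.
- (R2) If $z\in R(S)$, then $z+n$ is the class of an element of $S_{\rm b}$ for all large $n\in\mathbb N$.

We define $\nu(S)=\nu(R(S))$.

### 4.2 The Classification

**Theorem 3.** *Let $S$ be an ordered semiring. Exactly one of the following cases occurs, and its conclusion holds for every CSP and every level.*

1) *$S$ is rigid. It accepts if and only if the CSP is satisfiable.*
2) *$1+1=1$ in $S$. It accepts if and only if $\mathbb B$ accepts.*
3) *$S$ is fractional and $1+1\ne1$. It accepts if and only if $T_{\nu(S)}$ accepts.*

*Proof.* Case 1 is Theorem 2. In case 2, $\{0,1\}$ is a copy of $\mathbb B$. Moreover, the map $S\to\mathbb B$ that sends exactly the non-zero elements to 1 is additive. These two maps transfer witnesses in both directions.

Consider case 3. We claim that $[1]\ne0$. Otherwise $n+1=n$ for some $n\ge1$, by (R1). Theorem 1 gives $1=na+(n+1)b=n(a+b)$. As $2n=n$, this yields $1+1=1$, a contradiction.

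Let $f$ be an $S$-witness of mass 1. Its values lie in $S_{\rm b}$. For $t\notin P$, Lemma 1 gives $f(t)+e\le e$ with $e\in S_{\rm b}$. By antisymmetry $f(t)+e=e$, so $[f(t)]=0$. Thus $[f]$ is an $R(S)$-witness of mass $[1]\neq0$ supported in $P$. In particular $P\ne\emptyset$, so the equations for a witness of mass 1 supported in $P$ have the rational solution $q/D$. By Lemma 2, $T_{\nu(S)}$ accepts.

Conversely, suppose that $T_{\nu(S)}$ accepts. By Lemma 2, there is an $R(S)$-witness $z$ of mass 1 supported in $P$. By (R2), for large $K$ we can choose $s(t)\in S_{\rm b}$ with

$$[s(t)]=z(t)+Kq(t),$$

taking $s(t)=0$ outside $P$ and $s(\emptyset)=1+KD$.

Consider one equation of (1). If it involves no tuple of $P$, then $s$ satisfies it. Otherwise, its two sides evaluated at $s$ have the same class, and evaluated at $q$ they are the same positive integer. By (R1), $s+K'q$ satisfies the equation for all large $K'$. So for large $K'$, the network $s+K'q$ is an $S$-witness of mass $1+(K+K')D$. This is coprime to the mass of $q$, and Theorem 1 shows that $S$ accepts. □

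**Example 2.** Case 2 contains the bounded distributive lattices and the tropical semiring. We have $\nu(\mathbb R_+)=1$. The non-negative dyadic rationals have $\nu=\prod_{p\ne2}p^\infty$. The semiring $\mathbb Z[\sqrt2]\cap\mathbb R_+$ has $\nu=\infty$, so it attains the bound in Theorem 2.

**Theorem 4.** *Every Steinitz number is $\nu(S)$ for some commutative semiring in case 3. If $\nu\ne\nu'$, then $T_\nu$ and $T_{\nu'}$ differ already at the basic level.*

*Proof.* Let $R_\nu=\prod_{p^a\mid\nu}\mathbb Z_{p^a}$. Let $S\subseteq\mathbb Q\times R_\nu$ consist of zero and all pairs with a positive first coordinate. For distinct $a,b\in S$, we have $a\le b$ exactly when $a$ has the smaller first coordinate. So $S$ is ordered and $S_{\rm b}=S$. It is fractional because $1=(\frac13,0)+(\frac13,0)+(\frac13,1)$. Its ring of differences is $\mathbb Q\times R_\nu$, whose Steinitz number is $\nu$.

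For the second claim we construct, for each prime power $p^b$, a CSP that $T_\nu$ accepts at the basic level if and only if $p^b\nmid\nu$. Start with a variable $x_0$ with domain $X$, and write $\mu$ for its factor. Given non-empty proper subsets $I,I'\subset X$, add a variable $x_u\in X$ and a Boolean variable $x_v$, with the three constraints

$$x_u=x_0,\qquad x_v=1\Leftrightarrow x_0\in I,\qquad x_v=1\Leftrightarrow x_u\in I'.$$

Over a ring or over $\mathbb R_+$, the new factors are determined by $\mu$, and they are consistent exactly when $\sum_I\mu=\sum_{I'}\mu$.

Let $X$ consist of three classes of sizes $p^b+1$, $p^b$ and $p$. Using such gadgets, force $\mu$ to take constant values $\alpha,\beta,\gamma$ on these classes, and impose $p^{b-1}\alpha=p^b\beta$. Witnesses of mass 1 then correspond to solutions of

$$(p^b+1)\alpha+p^b\beta+p\gamma=1,\qquad p^{b-1}\alpha=p^b\beta .$$

Taking $\beta=p^{-M}$ and $\alpha=p\beta$ for large $M$ gives a positive solution in $\mathbb Z[1/p]$. So $P$ contains all allowed tuples, and there are solutions modulo all powers of the other primes. Modulo $p^{b-1}$, take $(\alpha,\beta,\gamma)=(1,0,0)$. Modulo $p^b$, the first equation makes $\alpha$ a unit, which contradicts the second. □

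**Remark 1.** Marginal consistency is defined in [15] without normalization. If we ask only for non-zero mass, ordered semirings give just two tests. Suppose some CSP with $P=\emptyset$ has a witness of mass $w\neq0$. Lemma 1 for the empty tuple gives $w+e\le e\le nw$ for some $n\geq1$. Hence $jw\le nw$ for all $j$, and $nw$ is a non-zero additive idempotent. If $S$ has such an idempotent, the test is that of $\mathbb B$, as in case 2. If it has none, the test is that of $\mathbb R_+$.

## 5 Arbitrary Semirings

Let $S$ be fractional but not necessarily ordered. Consider the additive monoids

$$S_0=\{a\mid a\le0\}\ \subseteq\ S_1=\{a\in S_{\rm b}\mid 2a\le a\}\ \subseteq\ S_2=S_{\rm b}.$$

Let $G_0\to G_1\to G_2$ be their groups of differences, with the induced maps. Here $G_0=S_0$ and $G_2=R(S)$.

Fix level $k$. Let $h$ be the greatest $\mathbb B$-witness, which is found by constraint propagation. Its support $Q$ contains $P$. Give each allowed tuple a **rank** $\rho(t)$, equal to 2 on $P$, to 1 on $Q\setminus P$, and to 0 elsewhere. Extending a tuple cannot increase its rank.

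**Definition 4.** *The **normal form** of $S$ accepts at level $k$ if $1\in S_{\rho(\emptyset)}$ and there are elements $z(t)\in G_{\rho(t)}$, one for each allowed tuple, such that $z(\emptyset)=[1]$ and*

$$z(t)=\sum_{t'}z(t')\quad\text{in }G_{\rho(t)}. \tag{4}$$

*There is one equation for each allowed $t=(A,x_A)$ with $|A|<k$ and each $i\notin A$. The sum runs over the allowed extensions of $t$ to $A\cup\{i\}$.*

**Theorem 5.** *Let $S$ be fractional. If $S$ accepts at level $2k$, its normal form accepts at level $k$. If its normal form accepts at level $k$, then so does $S$.*

*Proof.* Let $f$ be a witness of mass 1 at level $2k$. For the first claim it suffices to show that $w=f(t)$ lies in $S_{\rho(t)}$ for every allowed $t=(B,x_B)$ of size at most $k$. This is clear for rank 2.

The map $S\to\mathbb B$ that sends exactly $S_0$ to 0 is additive. It takes $f$ to a $\mathbb B$-witness, which settles rank 0.

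For rank 1, condition on $t$. For $|A|\le k$, let $g_A(y_A)=f_{A\cup B}(y_A,x_B)$ if $y_A$ agrees with $x_B$, and $g_A(y_A)=0$ otherwise. Then $g$ is a witness at level $k$ with $g(\emptyset)=g(t)=w$. Lemma 1 gives $w+e\le e\le nw$ for some $n\ge1$. Hence $jw\le jw+e\le e\le nw$ for all $j$. Writing $1=na+(n+1)b$ by Theorem 1, we get

$$2w=a\cdot2nw+b\cdot2(n+1)w\le a\cdot nw+b\cdot(n+1)w=w .$$

For the second claim, we first examine $S_1$. Let $b\in S_1$, say $2b+c=b$. Then $e=b+c$ satisfies $e+e=e$ and $b\le e\le b$. Also $c+e\in S_1$ and $b+(c+e)=e$, so $[c+e]=-[b]$ in $G_1$. Thus every element of $G_1$ is the class of an element of $S_1$. Moreover, two elements with the same class become equal after adding an additive idempotent of $S_1$.

Let $z$ solve (4). Choose $s(t)\in S_{\rho(t)}$ representing $z(t)$ in ranks 0 and 1, and representing $z(t)+Kq(t)$ in rank 2, with $K$ large. Take $s(\emptyset)=1+KD$. A sum of idempotents is idempotent, so there is one idempotent $e\in S_1$ whose addition to both sides makes $s$ satisfy all the equations of rank 1. Put

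$$f(t)=s(t)+K'q(t)+e\,h(t).$$

The equations of rank 0 hold because $G_0=S_0$. Those of rank 1 hold because $eh$ contributes $e$ to both sides. Those of rank 2 hold for large $K'$, by (R1). So $f$ is a witness of mass $1+(K+K')D+e\,h(\emptyset)$.

Note that $e\le a$ implies $a+e=a$. If $\rho(\emptyset)=0$, the mass is 1. If $\rho(\emptyset)=1$, then $D=0$ and $2\le1$. Hence $e\le1$, and the mass is again 1. If $\rho(\emptyset)=2$, the mass is $1+(K+K')D$ for large $K'$, and we apply Theorem 1 to $f$ and $q$. □

## 6 Comparing the Hierarchies

**Definition 5.** *A test $T'$ **simulates** a test $T$ if for every $k$ there is $k'\ge k$ such that every CSP of arity at most $k$ accepted by $T'$ at level $k'$ is accepted by $T$ at level $k$.*

### 6.1 Raising the Modulus

The next lemma uses the standard simulation of counting modulo $p^b$ by polynomials modulo $p$ (see, e.g., [5]). A related result for $b=2$ is proved by other means in [3]. For a tuple $t$, let $\chi_t$ be the indicator function of the full assignments that extend $t$.

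**Lemma 3.** *Let $F$ be a set of tuples of size at most $k$ that contains the forbidden ones. Let $f$ be a $\mathbb Z_p$-witness of mass 1 at level $K=kp^{b-1}$ that vanishes on the members of $F$ and on their extensions. Then some $\mathbb Z_{p^b}$-witness of mass 1 at level $k$ vanishes on $F$.*

*Proof.* Fix a default label in each domain. The functions $\chi_t$ for tuples without default labels form a basis of the $\mathbb Z_p$-valued functions of $x_V$. Choose a linear functional $\Lambda$ with $\Lambda(\chi_t)=f(t)$ for those of size at most $K$. Since $\chi$ and $f$ satisfy the same marginalization equations, induction on the number of default labels extends this equality to all tuples of size at most $K$.

Suppose the $\mathbb Z_{p^b}$-span of $\{\chi_t\mid t\in F\}$ contains a non-zero constant. Then it contains $p^{b-1}$. So for some $t_1,\dots,t_M\in F$, not necessarily distinct, the integer-valued function $\sigma=\sum_j\chi_{t_j}$ is everywhere congruent to $p^{b-1}$ modulo $p^b$. By Lucas' theorem,

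$$1\equiv\binom{\sigma}{p^{b-1}}=\sum_{|I|=p^{b-1}}\ \prod_{j\in I}\chi_{t_j}\pmod p .$$

Each product is zero or the indicator of a tuple of size at most $K$ that extends a member of $F$. Applying $\Lambda$ gives $1=0$, a contradiction.

Hence $1\mapsto1$ and $\chi_t\mapsto0$ for $t\in F$ define a $\mathbb Z_{p^b}$-linear functional on the span of these functions. It extends to all functions because $\mathbb Z_{p^b}$ is self-injective. Its values on the $\chi_t$ form the required witness. □

### 6.2 Two Families of CSPs

There are $\varepsilon>0$ and arbitrarily large cubic graphs in which every set $U$ of at most half of the nodes is left by at least $\varepsilon|U|$ edges [10]. Take such a graph with $N$ nodes, orient it, and fix a node $v_0$. The **flow CSP** modulo $s$, also known as a Tseitin system, has a variable in $\mathbb Z_s$ for each edge. Its constraints say that outflow minus inflow equals 1 at $v_0$ and 0 at every other node. Summing them shows that it is unsatisfiable for $s\geq2$. The following fact is known in similar forms [6], [13].

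**Lemma 4.** *For $3\le k<\varepsilon N/2$, the flow CSP has an $\mathbb N$-witness at level $k$ whose mass is a power of $s$.*

*Proof.* Let $Y_v$ be the set of assignments that satisfy the constraints at all nodes other than $v$. It is a coset of the group of circulations, so its size is a power of $s$. Adding a unit flow along a path from $v$ to $v'$ maps $Y_v$ bijectively onto $Y_{v'}$.

Deleting a set $A$ of at most $k$ edges leaves a component with more than $N/2$ nodes. Otherwise, summing the boundaries of the components would give $2|A|\ge\varepsilon N$. Pick $v$ in this component and let $f_A(x_A)$ count the members of $Y_v$ that extend $x_A$. This does not depend on $v$, because the path above can be chosen to avoid $A$. The same $v$ serves for all subsets of $A$, so $f$ is marginal consistent. If $A$ contains all edges at a node, that node is not $v$, so its constraint is respected. □

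**Corollary 1.** *There are arbitrarily large unsatisfiable CSPs with five labels and ternary constraints that every fractional semiring accepts at a level linear in $|V|$.*

*Proof.* Give each edge the disjoint union of $\mathbb Z_2$ and $\mathbb Z_3$ as its domain. At each node, require that the three labels lie in the same part and satisfy the flow constraint there. The graph is connected, so this CSP is unsatisfiable. Lemma 4 gives two witnesses whose masses are powers of 2 and 3. Apply Theorem 1. □

These CSPs can be decided by solving two linear systems. The idea of fooling BLP+AIP by such a disjunction is due to Lichter and Pago [13].

The **bijection CSP** $C_{m,n}$ has a variable for each node of the complete bipartite graph $K_{m,n}$. The label of a node is an edge incident to it. For any two nodes, the chosen edges must be equal or disjoint. So a tuple is allowed exactly when its edges form a matching.

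**Lemma 5.** *Let $p$ be a prime, $a\ge1$ and $k\ge2$.*

1) *If a ring accepts $C_{m,n}$ at level 2, then $m=n$ in that ring.*
2) *If $p>k$, $n=p-1$ and $m=n+p^a$, then $\mathbb Z_{p^a}$ accepts $C_{m,n}$ at level $k$.*
3) *There are $m\ne n$ such that $\mathbb Z_{p^a}$ accepts $C_{m,n}$ at level $k$.*

*Proof.* 1) For an edge $e=\{u,v\}$ we have $f_{\{u\}}(e)=f_{\{u,v\}}(e,e)=f_{\{v\}}(e)$. Sum over all edges.

2) Give an allowed tuple whose matching has $j$ edges the weight $1/\big(n(n-1)\cdots(n-j+1)\big)$. This exists since $j\le k\le n<p$. When the tuple is extended to a node covered by the matching, there is one allowed extension, and it has the same weight. For an uncovered node there are $n-j$ or $m-j$ extensions, each with $j+1$ edges. Since $m\equiv n\pmod{p^a}$, the weights are marginal consistent.

3) We use the Nullstellensatz lower bound of Beame and Riis for the bijective pigeonhole principle [4], in the following form. For every prime $p$ and every $d$ there are $m\ne n$ such that, over $\mathbb Z_p$, the constant 1 is not a sum of multiples, each of degree at most $d$, of the polynomials

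$$\sum_{e\ni v}z_e-1\quad(v\text{ a node of }K_{m,n}),\qquad z_ez_{e'}\quad(e\ne e'\text{ sharing a node}).$$

So some linear functional $\Lambda$ on the polynomials of degree at most $d$ vanishes on these multiples and has $\Lambda(1)=1$. Give an allowed tuple with matching $M$ the weight $\Lambda(\prod_{e\in M}z_e)$. Consistency at a covered node is immediate. At an uncovered node $v$, it follows by applying $\Lambda$ to $(\sum_{e\ni v}z_e-1)\prod_{e\in M}z_e$. Thus $\mathbb Z_p$ accepts at level $d$. Take $d=kp^{a-1}$ and apply Lemma 3, with $F$ the set of forbidden tuples. □

For $m>n\ge k$, the allowed tuples of $C_{m,n}$ form a $\mathbb B$-witness at level $k$. By part 1, $\mathbb B$ therefore simulates no $T_\nu$.

### 6.3 When Does One Hierarchy Simulate Another?

**Theorem 6.** *The test $T_{\nu'}$ simulates $T_\nu$ if and only if $\nu\mid c\nu'$ for some positive integer $c$ all of whose prime factors divide $\nu'$. In that case, $k'$ can be taken proportional to $k$.*

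*Proof.* Suppose $c$ exists. Then $\nu_p>\nu'_p$ for only finitely many primes, and each of them has $\nu'_p\ge1$ and $\nu_p<\infty$. Let $k'$ be the largest of $k$ and the numbers $kp^{\nu_p-1}$ for these primes. Let $F$ be the complement of the LP support at level $k$. No tuple in the LP support at level $k'$ extends a member of $F$. So Lemma 3 supplies the witnesses required by $T_\nu$ for the exceptional primes. The other witnesses are obtained by restriction.

Suppose no such $c$ exists. Given $k\ge5$, we construct a CSP of arity 5 that $T_{\nu'}$ accepts at level $k$ and $T_\nu$ rejects at level 5. We first choose a prime $p$ with $a=\nu'_p$ finite, and integers $b,m,n$, such that

$$p^b\mid\nu,\qquad p^b\nmid m-n,\qquad\text{and if }a\ge1,\ \mathbb Z_{p^a}\text{ accepts }C_{m,n}\text{ at level }2k. \tag{5}$$

At least one of the following cases applies.

- Some prime has $\nu'_p=0<\nu_p$. Take $b=1$, $m=3$, $n=2$.
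- Some prime has $0<\nu'_p<\nu_p=\infty$. Use part 3 of Lemma 5 and take $b$ large.
- Infinitely many primes have $0<\nu'_p<\nu_p$. Take one with $p>2k$, use part 2 of Lemma 5, and put $b=a+1$.

Keep the variables of $C_{m,n}$, which we call original, and drop its constraints. For each forbidden tuple $t$ of size two, add a separate copy $H_t$ of a flow CSP modulo $p^b$, large enough for Lemma 4. In this copy, replace the right-hand side 1 at $v_0$ by $\chi_t$. That constraint now has arity 5.

*Rejection.* Suppose $f$ is a $\mathbb Z_{p^b}$-witness of mass 1 at level 5. For an edge variable $e$ of $H_t$, put $\bar x_e=\sum_{x_e}x_ef_{\{e\}}(x_e)$. Multiply each constraint of $H_t$ by the factor on its scope and sum over the tuples. This shows that the net outflow of $\bar x$ is $f(t)$ at $v_0$ and 0 elsewhere. Summing over the nodes gives $f(t)=0$. So $f$ restricts to a witness for $C_{m,n}$ at level 2. This contradicts (5) and part 1 of Lemma 5.

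*Acceptance.* Let $x$ be any assignment of the original variables. Define $g^x$ as the product of the following networks on disjoint sets of variables: the indicator of $x$; the witness of Lemma 4 on each $H_t$ with $\chi_t(x)=1$; and the indicator of the zero assignment on each other $H_t$. This is an $\mathbb N$-witness at level $k$ whose mass is a power of $p$. Hence $P\ne\emptyset$, and dividing by the mass gives the required witnesses for all primes other than $p$. If $a=0$, we are done.

If $a\ge1$, let $f$ be the witness given by (5). Multiply it by the indicator of the zero assignment on all the $H_t$. The result is a $\mathbb Z_{p^a}$-witness of mass 1 at level $k$. It remains to check that it is supported in $P$.

Take a tuple of non-zero weight, with scope $A$ and original part $x_B$. Let $B'$ consist of $B$ and the two variables of every $t$ such that $H_t$ meets $A$. Then $|B'|\le2k$, so $x_B$ has an extension $x_{B'}$ on which $f$ is non-zero. This extension is allowed in $C_{m,n}$. Extend it arbitrarily to an assignment $x$. Then $\chi_t(x)=0$ whenever $H_t$ meets $A$, so $g^x$ is positive on our tuple. □

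For example, $T_2$ and $T_8$ simulate each other, neither of $T_2$ and $T_3$ simulates the other, and $T_2$ does not simulate $T_{2^\infty}$.

## 7 Consequences for Upper Bounds

### 7.1 The Marginal Consistency Algorithm

Let $S$ be commutative. A **reparameterization** of a pair $\{f_A,f_B\}$ is a change that preserves the function $f_A\times f_B$. The algorithm of [15] repeatedly reparameterizes pairs so that they become marginal consistent. We call $S$ **executable** if such a step exists for every pair of functions.

Represent a CSP by the network that is 1 on allowed tuples and 0 on forbidden ones. If the CSP is satisfiable, the upper bound $U=\prod_{A\in E}f_A|_\emptyset$ stays at least 1 under reparameterizations [15, Theorem 3]. The algorithm therefore refutes the CSP when $1\le U$ fails.

**Theorem 7.** *Let $S$ be an executable commutative semiring.*

1) *If $S$ is ordered, its test coincides with that of $\mathbb B$ or with that of $\mathbb R_+$.*
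2) *If the LP relaxation at level $(E,J)$ is feasible, then $1\le U$ after every finite sequence of reparameterizations of pairs in $J$.*

*Proof.* Let $u$ be invertible and $c\in S$. Apply one step to the constant $f_\emptyset=1$ and a unary factor with values $(u,c)$. We obtain $a,b_1,b_2$ with $ab_1=u$, $ab_2=c$ and $a=b_1+b_2$. So $a$ is invertible, and so is $a^2=u+c$. In particular, every element that is at least 1 is invertible.

1) All positive integers are invertible, and their inverses are at most 1. Hence $S$ is fractional and $\nu(S)=1$. Apply Theorem 3.

2) Consider $\Pi=\prod_{t\in P}f(t)^{q(t)}$, which initially equals 1. View each $q_A$ as a multiset of $D$ tuples. For $\{A,B\}\in J$, these multisets can be matched so that matched tuples agree on $A\cap B$. So the part of $\Pi$ that involves $f_A$ and $f_B$ is a product of $D$ values of $f_A\times f_B$. Hence $\Pi=1$ throughout.

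Since $f_A(x_A)\le f_A|_\emptyset$, we get $1=\Pi\le U^D$. Put $\sigma=1+U+\dots+U^{D-1}$. Then $\sigma\le U\sigma$, and $\sigma$ is invertible. Thus $1\le U$. □

### 7.2 The Max-Sum Problem

Consider a max-sum problem with weights $\theta(t)\in\mathbb N$ and no forbidden tuples. The **score** of a witness is $\theta f=\sum_t\theta(t)f(t)$. Over $\mathbb N$, the greatest score at mass 1 is the true optimum. Over $\mathbb R_+$, it is the LP bound $\lambda$ of the chosen level. No fractional semiring improves this bound by any amount.

**Theorem 8.** *Let $S$ be fractional, and let $m,n$ be positive integers with $m/n<\lambda$. Then some $S$-witness $f$ of mass 1 satisfies $m\le n\,\theta f$.*

*Proof.* Scale a rational LP optimum to an $\mathbb N$-witness $g$ of mass $d$. Let $\delta$ be the witness of any assignment, and put $g'=Kg+\delta$. For large $K$, both $g$ and $g'$ have a ratio of score to mass at least $m/n$. By Theorem 1, $da+(Kd+1)b=1$ for some $a,b\in S$. Then $f=ag+bg'$ has mass 1, and $n\,\theta f\ge m\big(da+(Kd+1)b\big)=m$. □

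## 8 Summary

One property of a semiring decides whether marginal consistency over it is exact: whether 1 is a sum of elements $w$ with $2w\le1$. If it is not, the basic level solves the CSP. If it is, Bézout's identity holds and no level beats BLP+AIP. For ordered semirings we listed all the tests and determined which hierarchies simulate which. For unordered semirings we obtained the gap and a normal form, but not a list of the distinct tests.

A polynomial-time relaxation stronger than BLP+AIP at the same level therefore cannot come from a new semiring, unless P = NP. It needs further structure, such as the singleton tests and the orthogonality conditions on vectors discussed in [3].

## References

[1] S. Abramsky and A. Brandenburger, "The sheaf-theoretic structure of non-locality and contextuality," *New J. Phys.*, vol. 13, 113036, 2011.

[2] A. Atserias and P. G. Kolaitis, "Consistency of relations over monoids," arXiv:2312.02023, 2023.

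[3] L. Barto, M. Hadek, and D. Zhuk, "Toward a uniform algorithm and uniform reduction for constraint problems," arXiv:2604.06335, 2026.

[4] P. Beame and S. Riis, "More on the relative strength of counting principles," in *Proof Complexity and Feasible Arithmetics*, DIMACS Series, vol. 39. Amer. Math. Soc., 1998, pp. 13–35.

[5] R. Beigel and J. Tarui, "On ACC," *Comput. Complexity*, vol. 4, pp. 350–366, 1994.

[6] C. Berkholz and M. Grohe, "Linear Diophantine equations, group CSPs, and graph isomorphism," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2017.

[7] J. Brakensiek and V. Guruswami, "An algorithmic blend of LPs and ring equations for promise CSPs," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2019.

[8] J. Brakensiek, V. Guruswami, M. Wrochna, and S. Živný, "The power of the combined basic linear programming and affine relaxation for promise constraint satisfaction problems," *SIAM J. Comput.*, vol. 49, no. 6, pp. 1232–1248, 2020.

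[9] L. Ciardo and S. Živný, "Hierarchies of minion tests for PCSPs through tensors," arXiv:2207.02277, 2022.

[10] S. Hoory, N. Linial, and A. Wigderson, "Expander graphs and their applications," *Bull. Amer. Math. Soc.*, vol. 43, no. 4, pp. 439–561, 2006.

[11] A. Larrauri, A. Mottet, and S. Živný, "Equations over finite monoids with infinite promises," arXiv:2502.06762, 2025.

[12] A. Larrauri and S. Živný, "Solving promise equations over monoids and groups," in *Proc. Int. Colloq. Automata, Languages, and Programming*, 2024.

[13] M. Lichter and B. Pago, "Limitations of affine integer relaxations for solving constraint satisfaction problems," arXiv:2407.09097, 2024.

[14] A. Schrijver, *Theory of Linear and Integer Programming*. Wiley, 1986. (For Farkas' lemma and the Smith normal form.)

[15] T. Werner, "Marginal consistency: Upper-bounding partition functions over commutative semirings," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 37, no. 7, 2015, doi:10.1109/TPAMI.2014.2363833.
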